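\documentclass[journal,onecolumn]{IEEEtran}
\usepackage{amssymb,amsmath,amsthm,cite}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{prop}{Proposition}
\newcommand{\E}{\mathbb{E}}
\newcommand{\Pp}{\mathbb{P}}
\newcommand{\Z}{\mathbf{Z}}
\newcommand{\ii}{\mathrm{i}}
\DeclareMathOperator{\tr}{tr}
\DeclareMathOperator{\diag}{diag}

\begin{document}

\title{Sharp spectral norm estimates for complex Gaussian Hankel matrices with decaying weights}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
Low-rank Hankel methods for Nuclear Magnetic Resonance (NMR) spectroscopy are tuned and analyzed through the spectral norm of a weighted Hankel matrix $\Z$ formed from the noise. Existing estimates determine this norm only up to a multiplicative factor. In this work, we remove that factor for square matrices of order $N+1$ and white complex Gaussian noise whose real and imaginary parts have variance $\sigma^2$. Let an anti-diagonal of length $m$ carry the squared weight $\tau(m)$, where $\tau(1)=1$ and $m\tau(m)$ is nonincreasing, and let $C_{\mathbf w}=\tau(1)+\dots+\tau(N+1)$. We prove that $\|\Z\|_2^2$ differs in mean from $4\sigma^2C_{\mathbf w}$ by at most an absolute multiple of $\sigma^2$. For the isometric weights $\tau(m)=1/m$, this gives $\E\|\Z\|_2=2\sigma\sqrt{\log N}+O(\sigma/\sqrt{\log N})$. For the denoising weights $\tau(m)=1/m^2$ of Qiu \emph{et al.}, we show that $\E\|\Z\|_2<2.76\sigma$ at every size, identify the limit distribution, and determine the mean up to $o(\sigma/N)$.
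\end{abstract}

\section{Introduction}

\IEEEPARstart{T}{ime-domain} signals in Nuclear Magnetic Resonance (NMR) spectroscopy are well described by a few damped exponentials, so their Hankel matrices have low rank. Convex methods use this fact by penalizing the nuclear norm of the Hankel matrix. How strong the penalty should be depends on the spectral norm of a weighted Hankel matrix $\Z$ built from the noise \cite{Qiu}. With other weights, the same norm controls how many random measurements suffice to recover the signal \cite{Cai}.

Qiu \emph{et al.} \cite{Qiu} gave lower and upper bounds of $\E\|\Z\|_2$ whose ratio grows like $\sqrt{\log N}$. They fitted the remaining constant by simulation and left the distribution of the norm for future work. A theorem of Nishry and Paquette \cite{NP} implies the correct order of magnitude, with an unspecified constant. A parameter rule, however, needs the value of the norm and not only its order.

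In this paper, we determine the squared norm up to a bounded \emph{additive} error, for complex Gaussian noise and a class of decaying weights that contains those of \cite{Qiu} and \cite{Cai}. For the weights of \cite{Qiu} the norm itself is bounded, and we go further by giving explicit numerical bounds, the limit distribution, and the exact first correction in $1/N$.

Section~\ref{sec:prior} introduces the model and the known estimates. Section~\ref{sec:main} states the results, Section~\ref{sec:disc} discusses their use and their assumptions, and Section~\ref{sec:concl} concludes. The proofs are in the Supplementary.

As for notation, vectors and matrices are bold in the main text, and their indices start at $0$. The spectral, nuclear and Frobenius norms are $\|\cdot\|_2$, $\|\cdot\|_*$ and $\|\cdot\|_F$. The superscripts $T$ and $*$ denote the transpose and the adjoint. Logarithms are natural.

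\section{Connection to prior work}\label{sec:prior}

Let $N\ge1$ and let $\mathbf y=\mathbf x_0+\mathbf z\in\mathbb C^{2N+1}$ be a noisy exponential signal. Throughout, the real and imaginary parts of the entries of $\mathbf z$ are independent $\mathcal N(0,\sigma^2)$ variables. With $\mathcal R\mathbf x=(x_{i+j})_{i,j=0}^N$, the denoising method CHORD \cite{Qiu} computes
\[
\hat{\mathbf x}=\arg\min_{\mathbf x}\ \|\mathcal R\mathbf x\|_*+\frac\lambda2\|\mathbf y-\mathbf x\|_2^2 .
\]
The $k$th anti-diagonal of $\mathcal R\mathbf x$ has length $w_k=\min(k+1,2N+1-k)$. We study
\begin{equation}\label{eq:Z}
\Z=\Big(\sqrt{\tau(w_{i+j})}\,z_{i+j}\Big)_{i,j=0}^N,\qquad C_{\mathbf w}=\sum_{m=1}^{N+1}\tau(m),
\end{equation}
where the squared weights $\tau(m)\ge0$ satisfy
\begin{equation}\label{eq:adm}
\tau(1)=1\quad\text{and}\quad m\tau(m)\ \text{is nonincreasing}.
\end{equation}
The number $C_{\mathbf w}$ is the largest row sum of the squared weights.

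The choice $\tau(m)=m^{-2}$ gives the matrix that sets $\lambda$ in CHORD. For it, Theorems 1 and 2 of \cite{Qiu} state a lower bound of order $\sigma$ and the upper bound $\sigma\sqrt{2C_{\mathbf w}\log(2N+2)}$. The choice $\tau(m)=m^{-1}$ makes $\mathbf z\mapsto\Z$ an isometry for the Frobenius norm, and Cai \emph{et al.} \cite[Theorem 3]{Cai} proved $\E\|\Z\|_2=O(\sigma\log N)$ in this case.

The closest earlier result is \cite[Theorem 1.7, arXiv version]{NP}. It bounds the mean squared norm of a complex Gaussian Hankel matrix by $C\sum_k\sup_{l\ge k}s_l^2$, where $s_l^2$ is the total variance of the $l$th dyadic block of coefficients. Applied to the two triangular halves of $\Z$, it gives $\E\|\Z\|_2^2\le C'\sigma^2C_{\mathbf w}$ under \eqref{eq:adm}. The first row of $\Z$ gives a lower bound of the same order. Thus the order of magnitude, including boundedness for the CHORD weights, is due to \cite{NP}.

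Exact leading constants are known for unweighted Toeplitz, and hence Hankel, matrices \cite{SV,On}. For general Gaussian matrices, exact constants are often obtained by comparison with a free model \cite{BBvH,BKNPW}. Let $v^2$ be the norm of the covariance matrix of the entries. Diagonal matrices show that a general error bound in terms of $v$ and the dimension is at least of order $v\sqrt{\log N}$. Here $v^2=2\sigma^2$, so such an error is at least of the order of the norm itself.

\section{A sharp estimate of the spectral norm}\label{sec:main}

\subsection{The bounds of $\|\Z\|_2$}

Theorems \ref{thm:1} and \ref{thm:2} give a lower and an upper bound with the same leading term.

\begin{theorem}\label{thm:1}
Let $\Z$ be the complex Gaussian matrix \eqref{eq:Z}, with weights satisfying \eqref{eq:adm}. Then
\[
\E\|\Z\|_2^2\ge\sigma^2(4C_{\mathbf w}-6).
\]
\end{theorem}

\begin{theorem}\label{thm:2}
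There is an absolute constant $K$ such that, under the assumptions of Theorem~\ref{thm:1},
\[
\Pp\big(\|\Z\|_2^2>\sigma^2(4C_{\mathbf w}+t)\big)\le Kt^{-2}\qquad\text{for all }t>0 .
\]
\end{theorem}

Put $\xi=\|\Z\|_2^2/\sigma^2-4C_{\mathbf w}$. The theorems give $\E\xi\ge-6$ and $\E\xi_+\le2\sqrt K$. Since $|\xi|=2\xi_+-\xi$, we obtain, with $K'=4\sqrt K+6$,
\begin{equation}\label{eq:two}
\E\Big|\|\Z\|_2^2-4\sigma^2C_{\mathbf w}\Big|\le K'\sigma^2,\qquad
\E\Big|\|\Z\|_2-2\sigma\sqrt{C_{\mathbf w}}\Big|\le\frac{K'\sigma}{2\sqrt{C_{\mathbf w}}}.
\end{equation}
These estimates are uniform in $N$ and in the weights. For the isometric weights they give
\begin{equation}\label{eq:iso}
\E\|\Z\|_2=2\sigma\sqrt{\log N}+O\big(\sigma/\sqrt{\log N}\big).
\end{equation}

\subsection{The value of $\E\|\Z\|_2$ for the CHORD weights}

When $\tau(m)=m^{-2}$, the sum $C_{\mathbf w}$ is bounded and the additive constant in \eqref{eq:two} matters. The next two theorems describe it.

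\begin{theorem}\label{thm:3}
Let $\tau(m)=m^{-2}$ in \eqref{eq:Z}. For every $N\ge1$,
\[
0.81+\sqrt{0.656+\tfrac\pi2(C_{\mathbf w}-1)}\ \le\ \frac{\E\|\Z\|_2}{\sigma}\ \le\ \big(48\zeta(3)\big)^{1/4}<2.76,
\]
where $\zeta(3)=\sum_{m\ge1}m^{-3}$. The limit of the left side exceeds $2.10$.
\end{theorem}

\begin{theorem}\label{thm:4}
Let $g_0,g_1,\dots$ be independent standard complex Gaussian variables, with $\E|g_k|^2=1$. The matrix $\big(g_{i+j}/(i+j+1)\big)_{i,j\ge0}$ is almost surely a compact operator on $\ell^2$. Let $\rho_\infty$ be the larger of the norms of two independent copies of it. If $\tau(m)=m^{-2}$ and $N\to\infty$, then $\|\Z\|_2$ converges in distribution to $\sqrt2\sigma\rho_\infty$, and
\begin{align*}
\E\|\Z\|_2&=\sqrt2\,\sigma\Big(\E\rho_\infty-\frac{\E(1/\rho_\infty)}{N}+o(N^{-1})\Big),\\
\E\|\Z\|_2^2&=2\sigma^2\Big(\E\rho_\infty^2-\frac2N+o(N^{-1})\Big).
\end{align*}
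All these expectations are finite.
\end{theorem}

Here $C_{\mathbf w}=\pi^2/6-1/N+O(N^{-2})$. Therefore $\E\|\Z\|_2^2-4\sigma^2C_{\mathbf w}$ is constant up to $o(\sigma^2/N)$: the leading term in \eqref{eq:two} also gives the dependence on $N$ for the CHORD weights.

\section{Discussions}\label{sec:disc}

\subsection{The regularization parameter}

The rule proposed in \cite{Qiu} is $\lambda^*=1/\big|\E\|\Z\|_2-1.94\sigma\big|$, where $1.94\sigma$ is an empirical value for a term that depends on the denoising error. By Theorems \ref{thm:3} and \ref{thm:4}, $\E\|\Z\|_2/\sigma$ tends to a number $\mu\in(2.10,2.76)$. Hence this rule satisfies $\sigma\lambda^*=1/(\mu-1.94)+O(1/N)$. Theorem~\ref{thm:4} also explains why the simulated norms in \cite{Qiu} hardly change with the size. We make no claim about the empirical value $1.94$.

\subsection{The assumptions}

Some decay of the weights is necessary for \eqref{eq:two}. If $\tau\equiv1$, then $C_{\mathbf w}=N+1$, while the squared norm has order $\sigma^2N\log N$ \cite{Me}. Our proofs also use the rotation invariance of complex Gaussian noise, and they do not cover real or non-Gaussian noise.

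\section{Conclusion}\label{sec:concl}

For complex Gaussian noise and weights satisfying \eqref{eq:adm}, the squared spectral norm of the weighted Hankel matrix is $4\sigma^2C_{\mathbf w}$ up to a mean error $O(\sigma^2)$. For the CHORD weights, we have also found the limit distribution and the term of order $1/N$ in the mean. We have not optimized $K$ or found a closed form for $\mu$. Whether $\|\Z\|_2^2-4\sigma^2\log N$ has a limit distribution for the isometric weights is not settled here.

\appendices
\section*{Supplementary}

We drop the boldface and write $\|\cdot\|$ for the spectral or Euclidean norm. For a random matrix, $\|Y\|_{L^p}=(\E\|Y\|^p)^{1/p}$. Put
\[
n=N+1,\qquad \beta(m)=m\tau(m)\le1,\qquad V(m)=\sum_{l=1}^m\tau(l),\qquad V(0)=0 .
\]
Let $B_k$ have ones on the anti-diagonal $i+j=k$ and zeros elsewhere. Then
\[
Z=\sqrt2\,\sigma H,\qquad H=\sum_{k=0}^{2N}c_kB_k,\qquad c_k=\sqrt{\tau(w_k)}\,g_k,
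\]
where the $g_k$ are independent standard complex Gaussian variables. Note that $C_{\mathbf w}=V(n)$.

\section{The proof of Theorem 1}

The proof uses Schur's algorithm in the following form.

\begin{prop}[Schur; see {\cite[Chapter 1]{Si}}]
Fix $\Lambda>0$. Let $T_j$ be the lower triangular Toeplitz matrix with first column $(a_0,\dots,a_j)$. There are centers $o_j$ and radii $\varrho_j$, depending only on $\Lambda,a_0,\dots,a_{j-1}$, with the following property. If $j=0$ or $\|T_{j-1}\|<\Lambda$, then $\|T_j\|<\Lambda$ if and only if $|a_j-o_j|<\varrho_j$. They satisfy $o_0=0$, $\varrho_0=\Lambda$ and
\[
\varrho_{j+1}=\varrho_j-|a_j-o_j|^2/\varrho_j .
\]
\end{prop}

The ratios $(a_j-o_j)/\varrho_j$ are the Schur parameters of the sequence $(a_j/\Lambda)$.

\begin{lemma}\label{lem:dom}
Let $\tilde H=\sum_{k=0}^Nc_kB_k$. Define $r_0=0$ and $r_{k+1}=\frac12\big(r_k+\sqrt{r_k^2+4|c_k|^2}\big)$. Then $\Pp(\|\tilde H\|<\Lambda)\le\Pp(r_n<\Lambda)$ for every $\Lambda>0$.
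\end{lemma}

\begin{proof}
Reversing the rows of $\tilde H$ gives $T_N$ with $a_j=c_{N-j}$. Run the recursion for the radii, and set all later radii to $0$ as soon as the condition $|a_j-o_j|<\varrho_j$ fails. Then $\|\tilde H\|<\Lambda$ if and only if $\varrho_n>0$.

Put $p_k(x)=\Pp(r_k<x)$. This function is nondecreasing and vanishes for $x\le0$. For $x>0$, the inequality $r_{k+1}<x$ is equivalent to $r_k<x-|c_k|^2/x$. For every fixed $o\in\mathbb C$, the variable $|c_k-o|$ is stochastically larger than $|c_k|$, by Anderson's inequality \cite{An}. Hence
\[
\E\,p_k\big(x-|c_k-o|^2/x\big)\le\E\,p_k\big(x-|c_k|^2/x\big)=p_{k+1}(x).
\]
Conditioning on $a_0,\dots,a_{j-1}$ gives $\E p_{N-j}(\varrho_{j+1})\le\E p_{N-j+1}(\varrho_j)$. Therefore $\Pp(\varrho_n>0)=\E p_0(\varrho_n)\le p_n(\Lambda)$.
\end{proof}

\begin{proof}[Proof of Theorem \ref{thm:1}]
Since $\tilde H=\E[H\mid g_0,\dots,g_N]$, Jensen's inequality and Lemma~\ref{lem:dom} give $\E\|H\|^2\ge\E r_n^2$. The relation $r_k=r_{k+1}-|c_k|^2/r_{k+1}$ implies
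\[
r_{k+1}^2=r_k^2+2|c_k|^2-\frac{|c_k|^4}{r_{k+1}^2},\qquad r_{k+1}^2\ge r_k^2+|c_k|^2 .
\]
For $k=0$ and $k=1$ the subtracted term is at most $|c_k|^2$, so its mean is at most $1$ and $1/2$, respectively. For $k\ge2$ we use $r_{k+1}^2\ge\beta(k+1)(|g_0|^2+|g_1|^2/2)$, together with
\[
\E|c_k|^4=\frac{2\beta(k+1)^2}{(k+1)^2},\qquad
\E\frac1{|g_0|^2+|g_1|^2/2}=\int_0^\infty\frac{dt}{(1+t)(1+t/2)}=2\log2 .
\]
Summing over $k$ gives
\[
\E r_n^2\ge2V(n)-\tfrac32-4\log2\,\big(\tfrac{\pi^2}6-\tfrac54\big)\ge2V(n)-3 .
\]
Multiplying by $2\sigma^2$ proves the theorem.
\end{proof}

\section{The proof of Theorem 2}

We group the indices by their distance to the boundary, on a logarithmic scale. As in a paraproduct decomposition, the matrix splits into a part joining nearby scales and a part joining distant scales. For the first part, a norm bound with a good enough constant suffices. The second part produces the leading term, and we show that its effect is almost deterministic.

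\subsection{Preliminaries}

We use three standard inequalities.
\begin{itemize}
\item[(G1)] \cite[Theorem 4.1.1]{Tr} A centered Gaussian matrix $Y$ of size $d\times d'$ satisfies
\[
\|Y\|_{L^p}\le C_p\sqrt{\log(d+d')}\,\max(\|\E YY^*\|,\|\E Y^*Y\|)^{1/2}.
\]
\item[(G2)] (Hypercontractivity \cite[Chapter 5]{Ja}.) A Hilbert space valued polynomial $\Phi$ of degree at most $q$ in Gaussian variables satisfies $\|\Phi\|_{L^p}\le(p-1)^{q/2}\|\Phi\|_{L^2}$ for $p\ge2$.
\item[(G3)] (Maurey--Pisier \cite[Theorem 2.2]{Pi}.) If $\Phi$ is a polynomial with values in a normed space, and $g'$ is an independent copy of the Gaussian vector $g$, then $\|\Phi(g)-\E\Phi(g)\|_{L^2}\le\frac\pi2\|D\Phi(g)g'\|_{L^2}$.
\end{itemize}

Let
\[
X=\begin{pmatrix}0&H\\H^*&0\end{pmatrix},
\]
whose largest eigenvalue is $\|H\|$. Diagonal matrices indexed by $0,\dots,N$ act in the same way on both halves of $\mathbb C^n\oplus\mathbb C^n$.

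Put $e_\theta=(e^{\ii j\theta})_j$ and $R_\theta=\diag(e_\theta)$. The rotation $g_k\mapsto e^{\ii(\phi+k\theta)}g_k$ preserves the distribution, and it conjugates $X$ by $e^{\ii\phi}R_\theta\oplus R_\theta^*$. Consequently, \emph{every product of copies of $X$ and deterministic diagonal matrices has a diagonal mean}. In such a product $H$ and $H^*$ alternate, so Wick's formula pairs odd positions only with even positions. We also need Parseval's identity in the form
\begin{equation}\label{eq:pars}
\sum_k\|UB_kW\|_F^2=\int_0^{2\pi}\|Ue_\theta\|^2\,\|e_\theta^TW\|^2\,\frac{d\theta}{2\pi}.
\end{equation}

The \emph{depth} of the index $i$ is $d_i=\min(i,N-i)+1$. It satisfies
\begin{equation}\label{eq:depth}
w_{i+j}\ge\max(d_i,d_j).
\end{equation}
For integers $a\ge0$, define the block $I_a=\{i:e^a\le d_i<e^{a+1}\}$, with coordinate projection $P_a$. It is a union of at most two intervals, $|I_a|\le2e^{a+1}$, and $\sum_{j\in I_a}1/d_j\le4$.

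Let $\kappa$ be an absolute constant, to be fixed in Lemma~\ref{lem:fluct}, and let $L$ be a parameter that is sufficiently large in terms of $\kappa$. In this section $o(1)$ refers to $L\to\infty$. All estimates are uniform in $N$, $\tau$ and the indices. Constants $C$ may depend on $\kappa$ but not on $L$. Set
\[
u_a=L+2a,\qquad\omega_a=\kappa\log u_a .
\]
Call $a$ and $b$ \emph{near} if $|a-b|\le\omega_{\max(a,b)}$, and \emph{far} otherwise. We use the same words for indices in $I_a$ and $I_b$. Near blocks satisfy $u_a/u_b=1+o(1)$. Split
\[
X=X_0+\Pi+\Pi^*,\qquad X_0=\sum_{a,b\text{ near}}P_bXP_a,\qquad\Pi=\sum_{b>a\text{ far}}P_bXP_a .
\]
Next, define
\[
f(m)=\sqrt{L+2V(m-1)},\qquad M(m)=\frac1{f(m)-f(m)^{-2}} .
\]
Write $f_i=f(d_i)$, $M_i=M(d_i)$, $F=\diag(f_i)$ and $M=\diag(M_i)$. Finally, put
\[
T=M^{1/2}X_0M^{1/2},\qquad S=\E T^2,\qquad\Gamma=M^{1/2}\Pi .
\]

Since $\tau(l)\le1/l\le2\log(1+1/l)$, we have
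\begin{equation}\label{eq:slow}
0\le f(m')^2-f(m)^2\le4\log(m'/m)\quad(m\le m'),\qquad f_i^2\le2u_a\quad(i\in I_a).
\end{equation}
By \eqref{eq:adm}, $f(m)^2\ge\beta(m)(L+2\log m)$. Taking $m=\min(d_i,d_j)$ and using \eqref{eq:depth} gives
\begin{equation}\label{eq:var}
\tau(w_{i+j})M_iM_j\le\frac{1.01}{u_a\,w_{i+j}}\qquad\text{if }d_i,d_j\ge e^a .
\end{equation}
In particular, the diagonal matrix $S$ satisfies
\begin{equation}\label{eq:S}
0\le S_{ii}=\sum_{j\text{ near }i}\tau(w_{i+j})M_iM_j\le C\varepsilon_a\quad(i\in I_a),\qquad\varepsilon_a=\frac{\log u_a}{u_a}.
\end{equation}

\subsection{The deterministic inequality}

The left side of the next inequality is the expression minimized in Lehner's formula for the norm of the free model \cite{Le}. We do not use that formula.

\begin{lemma}\label{lem:dyson}
Let $\Lambda=f(n+1)+2/f(n+1)$. For every $i$,
\[
M_i^{-1}+\sum_{j=0}^N\tau(w_{i+j})M_j\le\Lambda-\tfrac13f_i^{-2}.
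\]
\end{lemma}

\begin{proof}
By symmetry assume $i\le N/2$, so that $d_i=i+1$. We first replace $M_j$ by $M(w_{i+j})$. Let $\varphi(x)=x(1+x)^{3/2}$. For $m\le m'$, the mean value theorem and \eqref{eq:slow} give
\[
M(m)-M(m')\le Cf(m)^{-3}\log(m'/m)\le Cf(m')^{-3}\varphi(\log(m'/m)).
\]
By \eqref{eq:depth}, the replacement therefore costs at most
\[
Cf_i^{-3}\sum_jw_{i+j}^{-1}\,\varphi\big(\log(w_{i+j}/d_j)\big).
\]
For $j\le N/2$ we have $w_{i+j}=i+d_j$, so this part of the sum is at most $\int_0^\infty(1+x)^{-1}\varphi(\log(1+1/x))\,dx<\infty$. For $j>N/2$ we have $n/2\le w_{i+j}\le n$, so that part is at most $\frac2n\sum_{m\le n}\varphi(\log(n/m))\le C$. The cost is thus $O(f_i^{-3})$.

After the replacement, the sum equals
\[
\sum_{m=i+1}^n\tau(m)M(m)+\sum_{m=n-i}^{n-1}\tau(m)M(m).
\]
In the second sum $m\ge(n+1)/2$. Its weights $\tau(m)$ add up to at most $1$, and $M(m)\le2/f(n+1)$ by \eqref{eq:slow}.

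For the first sum, write $M(m)=f(m)^{-1}+(1+o(1))f(m)^{-4}$. The identity $f(m+1)^2-f(m)^2=2\tau(m)$ gives
\[
\frac{\tau(m)}{f(m)}\le f(m+1)-f(m)+\frac{\tau(m)^2}{2f(m)^3},\qquad
\frac{\tau(m)}{f(m)^4}=\Big(\frac12+o(1)\Big)\Big(\frac1{f(m)^2}-\frac1{f(m+1)^2}\Big).
\]
Since $\sum_m\tau(m)^2\le\pi^2/6$, the first sum is at most $f(n+1)-f_i+(\frac12+o(1))f_i^{-2}$. Adding $M_i^{-1}=f_i-f_i^{-2}$ bounds the total by $\Lambda-(\frac12-o(1))f_i^{-2}$.
\end{proof}

\subsection{The near part}

We need a tail bound with a good constant in the exponent. Its proof uses Gaussian creation and annihilation operators. See \cite{BKNPW} for the use of such operators, and of related commutator bounds, in matrix concentration.

\begin{lemma}\label{lem:fock}
Let $A_k$ be finitely many real symmetric $d\times d$ matrices, orthogonal in the Frobenius inner product. Suppose that $\|A_k\|_F\le v$ and $\|\sum_kA_k^2\|\le rv^2$ for an integer $r\ge1$. Then $G=\sum_kg_kA_k$ satisfies
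\[
\Pp(\|G\|^2\ge v^2x)\le d\,400^r e^{-0.9x}\qquad(x>0).
\]
\end{lemma}

\begin{proof}
Take $v=1$. On $\mathbb C^d$-valued polynomials in $g,\bar g$, with the Gaussian inner product, let $\mathsf a_k=\partial/\partial g_k$ and $\mathsf b_k=\partial/\partial\bar g_k$. Then $[\mathsf a_k,\mathsf a_l^*]=[\mathsf b_k,\mathsf b_l^*]=\delta_{kl}$, the two families commute, and multiplication by $g_k$ is $\mathsf a_k^*+\mathsf b_k$. Thus
\[
G=\mathcal C+\mathcal D^*,\qquad G^*=\mathcal D+\mathcal C^*,\qquad
\mathcal C=\sum_kA_k\mathsf a_k^*,\qquad\mathcal D=\sum_kA_k\mathsf b_k^* .
\]
Let $\mathcal H_{p,q}$ be the space on which $\sum\mathsf a_k^*\mathsf a_k=p$ and $\sum\mathsf b_k^*\mathsf b_k=q$. For $\psi\in\mathcal H_{p,q}$ and $x_k=\mathsf a_k\psi$,
\[
\|\mathcal C\psi\|^2=\sum_k\|A_k\psi\|^2+\sum_{k,l}\langle A_kx_l,A_lx_k\rangle .
\]
Put $y_{jii'}=\sum_k(A_k)_{ji}(x_k)_{i'}$. The last sum equals $\E\sum_{j,i,i'}y_{jii'}\overline{y_{ji'i}}$. By Cauchy--Schwarz and orthogonality, it is at most
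\[
\E\sum_{j,i,i'}|y_{jii'}|^2\le\sum_k\|x_k\|^2=p\|\psi\|^2 .
\]
So $\mathcal C$ has norm at most $\sqrt{r+p}$ on $\mathcal H_{p,q}$. Likewise, $\mathcal D$ has norm at most $\sqrt{r+q}$ there.

Apply $G,G^*,G,\dots$ in turn to a constant vector. Each application moves one step up or down the chain $\mathcal H_{0,0},\mathcal H_{1,0},\mathcal H_{1,1},\mathcal H_{2,1},\dots$. The two steps between levels $l$ and $l+1$ are adjoint to each other, and their norm is at most $(r+\lfloor l/2\rfloor)^{1/2}$. Hence $\E\tr(G^*G)^p\le d\,\Theta_p(r)$, where $\Theta_p(r)$ is the total weight of Dyck paths of length $2p$ when an upward step from level $l$ has weight $r+\lfloor l/2\rfloor$.

For the scalar $G=g_0$ every step has exactly this norm, with $r=1$. Therefore $\Theta_p(1)=\E|g_0|^{2p}=p!$. Adding $2r-2$ upward steps before a path and as many downward steps after it shows that $((r-1)!)^2\,\Theta_p(r)\le(p+2r-2)!$. Thus, for $0<s<1$,
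\[
\E\tr e^{sG^*G}\le d\binom{2r-2}{r-1}(1-s)^{1-2r}\le d\Big(\frac2{1-s}\Big)^{2r}.
\]
Take $s=0.9$ and apply Markov's inequality.
\end{proof}

\begin{lemma}\label{lem:near}
With probability at least $1-Ce^{-L/10}$, we have $\|T\|\le0.9$.
\end{lemma}

\begin{proof}
For an integer $p$, let $J_p$ be the union of the blocks $I_b$ with $|\sqrt{u_b}-p|\le1$. Suppose it is nonempty, and let $a$ be the smallest such $b$. There are at most $2p+1$ such blocks, and $p\le\sqrt{u_a}+1$. Since $a\le u_a/2$,
\[
|J_p|\le\exp\big(u_a/2+C\sqrt{u_a}\big).
\]
The compression of $T$ to $J_p$ is the Hermitian dilation of a matrix $\sum g_kA_k$, where $A_k$ is real, symmetric and supported on the $k$th anti-diagonal. The matrix $\sum A_k^2$ is diagonal. By \eqref{eq:depth} and \eqref{eq:var}, Lemma~\ref{lem:fock} applies with $v^2=1.01/u_a$ and $r\le C\sqrt{u_a}$. So the squared norm of the compression exceeds $0.7$ with probability at most
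\[
\exp\big(u_a/2+C\sqrt{u_a}-0.62u_a\big)\le e^{-u_a/10}.
\]
Each $a$ occurs for at most three values of $p$. Outside an event of probability $Ce^{-L/10}$, all the compressions therefore have norm at most $\sqrt{0.7}<0.84$.

We combine them by the IMS localization argument \cite{CFKS}. Let $\chi_p(b)=\cos\big(\frac\pi2(\sqrt{u_b}-p)\big)$ if $|\sqrt{u_b}-p|\le1$, and $\chi_p(b)=0$ otherwise. Put $\chi_p=\sum_b\chi_p(b)P_b$. Then $\sum_p\chi_p^2=I$, and
\[
T=\sum_p\chi_pT\chi_p+\frac12\sum_{a,b\text{ near}}\ \sum_p\big(\chi_p(a)-\chi_p(b)\big)^2P_aTP_b .
\]
The first sum has norm at most $0.84$. Near blocks lie in a common $J_p$, so $\|P_aTP_b\|\le1$. The coefficient of $P_aTP_b$ is at most $C\omega_a^2/u_a$, and each $a$ is near at most $C\omega_a$ blocks. By the Schur test, the second sum has norm at most $C\sup_a\omega_a^3/u_a=o(1)$.
\end{proof}

\subsection{The far part}

Put $T_0=T-S$ and
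\[
Q=\Gamma^*\big(I+T_0+T_0^2+T_0^3+10T_0^4\big)\Gamma .
\]
We first estimate the mean of $Q$ and then its fluctuation.

\begin{lemma}\label{lem:mean}
The matrix $\E Q$ is diagonal, and
\[
(\E Q)_{ii}\le\sum_{j\text{ far from }i}\tau(w_{i+j})M_j+o(1)f_i^{-2}.
\]
\end{lemma}

\begin{proof}
Diagonality follows from rotation invariance. The entry $(\E\Gamma^*\Gamma)_{ii}$ is at most the displayed sum. Expand the other terms in $T$ and $S$, and apply Wick's formula. Terms with an odd number of factors $T$ have mean zero.

A pairing of $\Gamma$ or $\Gamma^*$ with the adjacent $T$ contributes zero, since it would require one pair of blocks to be both near and far. When there are at most two factors $T$, this forces $\Gamma^*$ to be paired with $\Gamma$. In particular,
\[
\E\,\Gamma^*(T_0+T_0^2)\Gamma=\E\,\Gamma^*(-S+S+S^2)\Gamma=\E\,\Gamma^*S^2\Gamma .
\]
For $\Gamma^*T^4\Gamma$, the surviving pairings are $(16)(23)(45)$, $(16)(25)(34)$ and $(14)(25)(36)$. Write the $i$th column of $T^2\Gamma$ as $\sum g_k\bar g_lg_m\,t_{klm}$, or as the same expression with $g$ and $\bar g$ exchanged. The second pairing contributes $\sum\|t_{klm}\|^2$ and the third contributes $\sum\langle t_{mlk},t_{klm}\rangle$. So the third is bounded by the second.

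It remains to bound noncrossing pairings with outer pair $(\Gamma^*,\Gamma)$. In each of them, the number of inner pairs plus the number of factors $S$ is at least two. By \eqref{eq:S}, the inner part is a diagonal matrix whose entries on $I_b$ are at most $C\varepsilon_b^2$. For $i\in I_a$, the total contribution is therefore at most
\[
C\sum_{b>a}\varepsilon_b^2\sum_{j\in I_b}\frac{M_j}{d_j}\le\frac{C}{f_i}\,\frac{\log^2u_a}{u_a}=o(1)f_i^{-2},
\]
where the last step uses \eqref{eq:slow}.
\end{proof}

A \emph{word along} $(a_0,\dots,a_q)$ is a product $\Phi=D_0XD_1X\cdots XD_q$, where $D_r$ is a deterministic diagonal contraction supported on $I_{a_r}$.

\begin{lemma}\label{lem:word}
Let $\Phi$ be such a word with $q\le6$, and let $u=\max_ru_{a_r}$. Then $\|\Phi\|_{L^p}\le C_pu^3$ for every $p<\infty$. If moreover $q\ge2$, $\Delta\ge0$ and $a_r\ge\max(a_0,a_q)+\Delta$ for $0<r<q$, then
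\[
\|\Phi-\E\Phi\|_{L^2}\le Cu^{10}e^{-\Delta/2}.
\]
\end{lemma}

\begin{proof}
By \eqref{eq:depth}, the variances in each row and column of $P_aHP_b$ add up to at most $4$. So (G1) gives $\|P_{a_r}XP_{a_{r+1}}\|_{L^p}\le C_p\sqrt u$. H\"older's inequality proves the first claim.

For the second claim, put $h=\max(a_0,a_q)$. It suffices to treat each of the two nonzero $n\times n$ blocks of $\Phi$, in which $H$ and $H^*$ alternate. By (G3), we must bound at most six terms $Y=UH'W$. Here $H'$ is an independent copy of $H$ or $H^*$, and $U$ and $W$ are the parts of the product on its left and right. The replaced factor joins two blocks, at least one of which has index at least $h+\Delta$. By \eqref{eq:depth}, every coefficient of $H'$ that contributes has variance at most $e^{-h-\Delta}$.

Let $\E'$ denote the expectation over $H'$. Applying \eqref{eq:pars} to $x^*U$ and $W$, and then to $U$ and $Wx$, for unit vectors $x$, gives
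\begin{equation}\label{eq:cond}
\|\E'YY^*\|\le e^{-h-\Delta}\|U\|^2\sup_\theta\|e_\theta^TW\|^2,\qquad
\|\E'Y^*Y\|\le e^{-h-\Delta}\|W\|^2\sup_\theta\|Ue_\theta\|^2 .
\end{equation}

We bound the suprema by the Salem--Zygmund argument. Splitting $W$ in two, we may assume that its nonzero rows lie in one interval of length at most $e^u$. By rotation invariance, the distribution of $\|e_\theta^TW\|$ does not depend on $\theta$. Since $W$ has at most $2e^{h+1}$ nonzero columns,
\[
\E\|e_\theta^TW\|^2=\E\|W\|_F^2\le Ce^hu^6 .
\]
By Bernstein's inequality for trigonometric polynomials, the supremum over $\theta$ is at most twice the maximum over $Ce^u$ equally spaced points. Apply (G2) at these points, with $p=u$ and degree at most $5$. This gives
\[
\big\|\sup_\theta\|e_\theta^TW\|\big\|_{L^4}\le Cu^{11/2}e^{h/2}.
\]
The same bound holds for $\sup_\theta\|Ue_\theta\|$. The matrix $Y$ has at most $Ce^u$ nonzero rows and columns. Applying (G1) conditionally, followed by \eqref{eq:cond} and Cauchy--Schwarz, gives $\|Y\|_{L^2}\le Cu^9e^{-\Delta/2}$.
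\end{proof}

\begin{lemma}\label{lem:fluct}
For $\kappa=504$, we have $\E\|F(Q-\E Q)F\|\le CL^{-2}$.
\end{lemma}

\begin{proof}
Expanding in blocks writes $Q$ as a sum of words with bounded coefficients, with a bounded number of words along each sequence $(a_0,\dots,a_q)$. In each sequence $2\le q\le6$, the first and last steps are far, with $a_1>a_0$ and $a_{q-1}>a_q$, and all other steps are near.

Fix such a word $\Phi$. Taking the adjoint if necessary, assume $a_0\ge a_q$. Let $b=\max_ra_r$ and $\Delta=\omega_b/12$. The interior indices are within $4\omega_b$ of $b$. Hence $\omega_{a_1}\ge\omega_b/2$, and so $a_1>a_0+6\Delta$.

There are at most five interior indices. So one of the six intervals $(a_0+j\Delta,a_0+(j+1)\Delta]$, $0\le j\le5$, contains none of them. Fix such a $j$, and let $r\ge1$ be the first index with $a_r\le a_0+j\Delta$. It exists because $a_q\le a_0$, and $r\ge2$. The initial part $\Phi_1$ of $\Phi$, along $(a_0,\dots,a_r)$, satisfies the hypothesis of Lemma~\ref{lem:word}. Thus
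\[
\|\Phi_1-\E\Phi_1\|_{L^2}\le Cu_b^{10}e^{-\Delta/2}=Cu_b^{10-\kappa/24}=Cu_b^{-11}.
\]
If $r=q$, this bounds $\Phi-\E\Phi$.

If $r<q$, we claim that $\E\Phi_1=0$. This mean is diagonal, so it vanishes unless $a_r=a_0$ and $r\in\{2,4\}$. Suppose $a_r=a_0$. The step $(a_{r-1},a_r)$ is near and the step $(a_0,a_1)$ is far, so $a_{r-1}\ne a_1$. This excludes $r=2$. For $r=4$, the only Wick pairings are $(12)(34)$ and $(14)(23)$. The first requires $a_2=a_0$, contrary to the choice of $r$. The second requires $a_1=a_3$, which we have just excluded. This proves the claim. Cauchy--Schwarz and the first part of Lemma~\ref{lem:word}, applied to the rest of the word, now give $\E\|\Phi\|\le Cu_b^{-8}$.

In both cases $\E\|\Phi-\E\Phi\|\le Cu_b^{-8}$. The two factors $F$ cost at most $2u_b$, by \eqref{eq:slow}. For a given $b$, there are at most $u_b^2$ choices of $(a_0,a_q)$ and at most $C\omega_b^5\le Cu_b$ choices of the interior indices. The total is at most $C\sum_{b\ge0}u_b^{-4}\le CL^{-2}$.
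\end{proof}

\subsection{Combining the estimates}

\begin{proof}[Proof of Theorem \ref{thm:2}]
By Lemmas \ref{lem:near} and \ref{lem:fluct} and Markov's inequality, with probability at least $1-CL^{-2}$ we have
\[
\|T\|\le0.9\qquad\text{and}\qquad Q\preceq\E Q+\tfrac1{10}F^{-2}.
\]
Work on this event. Then $I-T_0=I-T+S\succeq\frac1{10}I$, and hence
\[
(I-T_0)^{-1}=I+T_0+T_0^2+T_0^3+T_0^2(I-T_0)^{-1}T_0^2\preceq I+T_0+T_0^2+T_0^3+10T_0^4 .
\]
For any vector $x$, put $y=M^{-1/2}x$. Completing the square gives
\begin{align*}
\langle x,Xx\rangle&=\langle y,Ty\rangle+2\operatorname{Re}\langle y,\Gamma x\rangle\\
&\le\langle y,Ty\rangle+\langle y,(I-T_0)y\rangle+\langle\Gamma x,(I-T_0)^{-1}\Gamma x\rangle\\
&\le\big\langle x,\big(M^{-1}(I+S)+Q\big)x\big\rangle .
\end{align*}
By \eqref{eq:S} and Lemmas \ref{lem:dyson} and \ref{lem:mean},
\[
M^{-1}(I+S)+\E Q\preceq\Lambda I-\big(\tfrac13-o(1)\big)F^{-2}.
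\]
Therefore $X\preceq\Lambda I$, and $\|H\|^2\le\Lambda^2\le2V(n)+L+5$.

We have shown that $\Pp\big(\|Z\|^2>\sigma^2(4C_{\mathbf w}+2L+10)\big)\le CL^{-2}$ for all $L$ above an absolute constant. This proves the theorem for large $t$. Enlarging $K$ covers the remaining values of $t$.
\end{proof}

\section{The proof of Theorem 3}

\begin{proof}
We start with the lower bound. Let $a=\max(|g_0|,|g_{2N}|)$. Reversing the order of the indices if necessary, we may assume $c_0=ae^{\ii\phi}$. The phase $\phi$ is uniform and independent of $a$ and of the other coefficients. The rest of the first row, $c=(c_1,\dots,c_N)$, keeps its distribution.

For real $s,t$ with $s^2+t^2=1$, take the unit vector $x=(se^{-\ii\phi/2},\,te^{\ii\phi/2}\bar c/\|c\|)$. Then
\[
x^THx=as^2+2st\|c\|+t^2e^{\ii\phi}\eta,
\]
where $\eta$ does not depend on $\phi$. Choose $(s,t)$ to maximize the first two terms, and average over $\phi$. By Jensen's inequality and $(\E|g_k|)^2=\pi/4$,
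\[
\E\|H\|\ge\E\Big(\frac a2+\sqrt{\frac{a^2}4+\|c\|^2}\Big)\ge\frac{\E a}2+\sqrt{\frac{(\E a)^2}4+\frac\pi4(C_{\mathbf w}-1)} .
\]
Here $\E a=\sqrt\pi(1-2^{-3/2})$, so $\E a/\sqrt2>0.81$. Multiplying by $\sqrt2$ gives the lower bound.

For the upper bound, let $h_i$ be the sum of the variances in row $i$. For any variances of the $c_k$, Wick's formula gives
\begin{equation}\label{eq:S4}
\E\tr(HH^*)^2=2\sum_ih_i^2 .
\end{equation}
If $i\le N/2$, then $h_i=\sum_{m=i+1}^nm^{-2}+\sum_{m=n-i}^{n-1}m^{-2}$. By the convexity of $x^{-2}$,
\[
\sum_{m=n-i}^{n-1}\frac1{m^2}\le\int_{n/2}^{n-1/2}\frac{dx}{x^2}\le\frac1n-\frac1{2n^2}\le\sum_{m>n}\frac1{m^2}.
\]
Thus $h_i=h_{N-i}\le\sum_{m>i}m^{-2}$. Euler's identity $\sum_{p<q}p^{-1}q^{-2}=\zeta(3)$ gives
\[
\sum_{i\ge0}\Big(\sum_{m>i}m^{-2}\Big)^2=\sum_{p,q\ge1}\frac{\min(p,q)}{p^2q^2}=3\zeta(3).
\]
Hence $\E\|H\|^4\le12\zeta(3)$, that is, $\E\|Z\|^4\le48\zeta(3)\sigma^4$.
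\end{proof}

\section{Asymptotic analysis: the proof of Theorem 4}

Let $H^+$ and $H^-$ be the two independent infinite matrices, and put $H_\infty=H^+\oplus H^-$. Let $H_m$ be obtained by keeping the first $m$ anti-diagonals of each summand. By \eqref{eq:S4}, for $m'>m$,
\[
\E\tr\big((H_{m'}-H_m)(H_{m'}-H_m)^*\big)^2\le4\sum_{i\ge0}\max(m,i)^{-2}\le C/m .
\]
So $H_m$ converges to $H_\infty$ in $L^4$ with values in the Schatten class of order $4$. In particular, $H_\infty$ is almost surely compact. Its norm is $\rho_\infty$, which has all moments by (G2).

\begin{lemma}\label{lem:simple}
Almost surely, $\rho_\infty$ is a simple singular value of $H_\infty$.
\end{lemma}

\begin{proof}
By the Takagi factorization of a compact complex symmetric operator,
\[
\rho_\infty=\max\big\{\operatorname{Re}(x^TH^+x+y^TH^-y):\|x\|^2+\|y\|^2=1\big\}.
\]
The maximizers form the unit sphere of a real vector space whose dimension is the multiplicity of $\rho_\infty$. As a function of any one complex coefficient, $\rho_\infty$ is convex. By Fubini's theorem, it is almost surely differentiable in each coefficient. At such a point, the derivatives determine $x^TB_kx$ and $y^TB_ky$ for every $k$ and every maximizer. These are the coefficients of the squares of the power series with coefficients $x$ and $y$. So $x$ and $y$ are determined up to sign. The sphere is therefore finite, and the multiplicity is one.
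\end{proof}

Now take $m=\lfloor n/2\rfloor$. Identify an index $i<n/2$ with position $i$ in the first copy of $\ell^2$, and an index $i\ge n/2$ with position $N-i$ in the second copy. Build $H$ from the Gaussian variables of $H^+$ for $k\le N$, and from those of $H^-$, in reverse order, for $k>N$. The part of $H$ with $w_k\le m$ is then exactly $H_m$.

We compare both $H$ and $H_\infty$ with $H_m$. Let $(\hat H,\hat n)$ be either $(H,n)$ or $(H_\infty,\infty)$. In this section, $X$ and $Y$ denote the Hermitian dilations of $H_m$ and $\hat H-H_m$. They are independent. Put
\[
\rho=\|X\|,\qquad\hat\rho=\|X+Y\|,\qquad\delta=V(\hat n)-V(m)=O(1/n).
\]
Let $v$ be a unit eigenvector of $X$ for the eigenvalue $\rho$, chosen as a measurable function of $X$.

We write $\xi=O_*(t_n)$ if $\|\xi\|_{L^p}=O(t_n)$ as $n\to\infty$ for every fixed $p$. By \eqref{eq:S4} and (G2), $\rho=O_*(1)$. For each fixed $k\le m$ we have $\rho\ge k^{-1}\max_{j<k}|g_j|$, so $\Pp(\rho<t)\le(kt)^{2k}$. Hence $1/\rho=O_*(1)$. The same argument shows that $1/\rho_\infty$ has all moments.

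\begin{lemma}\label{lem:apriori}
We have $\|Y\|^4=O_*(1/n)$ and $\|XYX^2\|=O_*(\sqrt{\log n}/n)$. Moreover, $\langle v,Yv\rangle$ and $\hat\rho-\rho$ are both $O_*(1/n)$.
\end{lemma}

\begin{proof}
By \eqref{eq:S4}, $\E\|Y^2\|_F^2=O(1/n)$ and $\E\|X^2\|_F^2=O(1)$. Also $\E\|X\|_F^2=O(\log n)$ and $\|\E Y^2\|=O(1/n)$. By independence, $\E\|YX^2\|_F^2=O(1/n)$.

Every coefficient of $Y$ has variance at most $m^{-2}$. Apply \eqref{eq:pars} to the nonzero blocks of $X^sYX^2$, treating the two summands separately when $\hat n=\infty$. Cauchy--Schwarz, (G2) and rotation invariance bound the mean of the integrand uniformly in $\theta$, and give
\[
\E\|X^sYX^2\|_F^2\le Cm^{-2}\,\E\|X^s\|_F^2\ \E\|X^2\|_F^2\qquad(s=1,2).
\]
By (G2), we obtain the first two claims, together with $\|YX^2\|^2=O_*(1/n)$ and $\|X^2YX^2\|=O_*(1/n)$.

Let $P$ be the spectral projection of $X$ for $[\rho/2,\rho]$. Then
\[
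|\langle v,Yv\rangle|\le\|PYP\|\le16\rho^{-4}\|X^2YX^2\|,\qquad\|YP\|\le4\rho^{-2}\|YX^2\| .
\]
Suppose $\|Y\|\le\rho/4$. For a unit vector $x$ with $t=\|(I-P)x\|$,
\[
\langle x,(X+Y)x\rangle\le\rho+\|PYP\|+2t\|YP\|-\rho t^2/4\le\rho+\|PYP\|+4\|YP\|^2/\rho .
\]
In the other direction, $\hat\rho\ge\rho+\langle v,Yv\rangle$. If instead $\|Y\|>\rho/4$, then $|\hat\rho-\rho|\le\|Y\|\le64\|Y\|^4/\rho^3$. By H\"older's inequality, all these bounds on $|\hat\rho-\rho|$ are $O_*(1/n)$.
\end{proof}

\begin{lemma}\label{lem:pert}
For every $p<\infty$, $\ n\big(\hat\rho-\rho-\langle v,Yv\rangle-\delta/\rho\big)\to0$ in $L^p$.
\end{lemma}

\begin{proof}
By Lemma~\ref{lem:apriori}, it suffices to prove convergence in probability, and all limits below are in that sense. Since $H_m\to H_\infty$ in norm, Lemma~\ref{lem:simple} shows that the gap $\gamma$ between the two largest eigenvalues of $X$ has a positive limit, and that $vv^*$ converges in norm. Thus, for every $\epsilon>0$, a fixed finite set of positions carries all but $\epsilon$ of $\|v\|^2$, with probability at least $1-\epsilon$ for all large $n$. As $v$ has at most $2n$ nonzero entries, it follows that $\|v\|_{\ell^1}/\sqrt n\to0$.

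The matrix $\E Y^2$ is diagonal with entries $O(1/n)$, and its entry at each fixed position is $\delta+O(n^{-2})$. Hence $n\big(\E[\|Yv\|^2\mid X]-\delta\big)\to0$. Given $X$, the norm $\|Yv\|$ is a Lipschitz function of the remaining Gaussian variables, with constant at most $\|v\|_{\ell^1}/m$. By the Gaussian Poincar\'e inequality, $n\operatorname{Var}(\|Yv\|\mid X)\to0$. Therefore $n(\|Yv\|^2-\delta)\to0$. With $y=Yv-\langle v,Yv\rangle v$, Lemma~\ref{lem:apriori} now gives
\begin{equation}\label{eq:y}
n(\|y\|^2-\delta)\to0,\qquad\sqrt n\,\|Xy\|\le\sqrt n\,\rho^{-2}\|XYX^2\|\to0 .
\end{equation}

With probability tending to one, $\|Y\|\le\gamma/4$. On this event let $W$ be the compression of $X+Y$ to $v^\perp$. Then $\hat\rho I-W\succeq\frac\gamma2I$, and the Schur complement formula gives
\[
\hat\rho=\rho+\langle v,Yv\rangle+\langle y,(\hat\rho I-W)^{-1}y\rangle .
\]
By the resolvent identity,
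\[
\Big|\langle y,(\hat\rho I-W)^{-1}y\rangle-\frac{\|y\|^2}\rho\Big|\le\frac{2\|y\|}{\gamma\rho}\big(2\|Y\|\,\|y\|+\|Xy\|\big).
\]
By \eqref{eq:y} and $\|Y\|\to0$, the right side multiplied by $n$ tends to zero. The first limit in \eqref{eq:y} completes the proof.
\end{proof}

\begin{proof}[Proof of Theorem \ref{thm:4}]
Lemma~\ref{lem:apriori}, for both choices of $\hat H$, gives $\|H\|-\rho_\infty=O_*(1/n)$. This proves the convergence in distribution.

The variable $\langle v,Yv\rangle$ has conditional mean zero given $X$. Also $\hat\rho^2=\rho^2+2\rho(\hat\rho-\rho)+O_*(n^{-2})$. So Lemma~\ref{lem:pert} gives
\[
\E\hat\rho=\E\rho+\delta\,\E(1/\rho)+o(1/n),\qquad\E\hat\rho^2=\E\rho^2+2\delta+o(1/n).
\]
Subtract these formulas for $\hat H=H_\infty$ from those for $\hat H=H$. The two values of $\delta$ differ by $V(n)-V(\infty)=-1/N+O(N^{-2})$. By uniform integrability, $\E(1/\rho)\to\E(1/\rho_\infty)$. Since $Z=\sqrt2\sigma H$, both expansions follow.
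\end{proof}

\end{document}
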